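# An Exact Criterion for the Asymptotic Freeness of Signal and Cochannel Interference in Gaussian Fading Channels with Variance Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free probability calculations of capacity under cochannel interference assume that the signal and interference Gram matrices are asymptotically free. This paper determines when they are. The channel entries are independent, centered complex Gaussians, and their variance profiles have bounded row sums, column sums and aspect ratios. No denseness, symmetry or convergence is required. A necessary and sufficient condition on the profiles is derived. It shows that freeness is decided by alternating products of four factors, and that pairwise freeness implies joint freeness. For dense profiles, the error of the free convolution capacity is asymptotically a covariance across antennas plus a nonnegative term, which is bounded on both sides by a measure of non-freeness. Examples show that row-regular profiles can make free convolution overestimate the multiplexing gain by any factor, while some pairs of irregular profiles are free.

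**Index Terms:** MIMO systems, cochannel interference, variance profiles, asymptotic freeness, information rates.

## I. Introduction

A multiantenna receiver that treats interference as noise sees two independent Gram matrices, one from the desired users and one from the interferers. Path loss gives each a variance profile. Chatzinotas and Ottersten [1] calculated the capacity of this channel by multiplying $S$-transforms. That step relies on asymptotic freeness. They assume it for row-regular profiles, whose rows share one empirical distribution, and note that the usual argument through unitary invariance is not available.

This paper asks for exactly which profiles the assumption is true. For Rayleigh fading with bounded row sums, column sums and aspect ratios, the contributions are:

1. A necessary and sufficient condition for asymptotic freeness, valid for dense, sparse and mixed profiles (Theorem III.1).
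2. A proof that products of four factors detect freeness, and that pairwise freeness implies joint freeness.
3. A two-sided estimate of the capacity error of free convolution for dense profiles (Theorem III.2).
4. Examples showing that row-regularity is neither sufficient nor necessary.

Section II gives the model and reviews earlier work. Section III contains the results, with the longer proofs placed in the appendices. Section IV gives examples and Section V concludes.

### A. Notation

All objects depend on the number $K$ of receive antennas, and limits are taken as $K\to\infty$. The conjugate transpose is $X^*$ and the diagonal part is $\Delta X$. For a square matrix of any size, $\tau(X)=K^{-1}\mathbb E\operatorname{tr}X$. For any matrix, $\|X\|_p=\tau((X^*X)^{p/2})^{1/p}$. Vectors are identified with diagonal matrices, so products and functions of vectors are entrywise. The ordinary matrix–vector product is written $S[v]$. The letter $\kappa$ denotes constants independent of $K$.

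## II. Channel Model & Related Work

### A. Channel Model

The received vector is $\mathbf y=\sqrt\mu H\mathbf x+\sqrt\nu\tilde H\tilde{\mathbf x}+\mathbf z$, with independent standard Gaussian inputs and noise. The receiver knows both channels. With $N=HH^*$ and $\tilde N=\tilde H\tilde H^*$, the capacity per antenna in the model of [1] is

$$C(\mu,\nu)=\tau\log(I+\mu N+\nu\tilde N)-\tau\log(I+\nu\tilde N).$$

To allow several interfering systems, consider a fixed finite family of independent $K\times M_l$ matrices $H_l$. Their entries are independent with laws $\mathcal{CN}(0,(S_l)_{ij})$, and $N_l=H_lH_l^*$. For one or two matrices, the index is dropped or replaced by a tilde.

**Definition II.1.** A profile $S$ is *admissible* if, for some constant $L\ge1$, its row and column sums are at most $L$ and $M\le LK$. It is *dense* if also $S_{ij}\le L/K$ and $M/K$ has a positive limit.

All profiles below are admissible. The vectors of row and column sums are $r=S[1]$ and $c=S^T[1]$.

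**Definition II.2.** The $N_l$ are *asymptotically free* if

$$\tau\Big(\prod_{j=1}^n\big(N_{l_j}^{a_j}-\tau(N_{l_j}^{a_j})\big)\Big)\to0\tag{1}$$

for all $n\ge1$, all exponents $a_j\ge 1$ and all indices with $l_j\ne l_{j+1}$.

### B. Earlier Work on Freeness

*1) Collocated receive antennas.* If $S$ has identical rows, then $N$ is unitarily invariant and the freeness results originating with Voiculescu [2] apply. Capacity under interference was studied for collocated antennas in [3].

*2) Many weak links.* Shlyakhtenko [4] proved that Gaussian band matrices are asymptotically free over the diagonal. This does not give the scalar freeness that the $S$-transform needs. Nica, Shlyakhtenko and Speicher [5] characterized freeness from the entire diagonal algebra. They also showed that a band matrix has a semicircular limit exactly when its row sums are constant. Bandeira, Boedihardjo and van Handel [6] gave general sufficient conditions for convergence to a free semicircular family. Adhikari and Ahir [7] characterized the zero–one masks that preserve convergence to free Marčenko–Pastur variables. In the present question the marginal laws are not prescribed, and the answer depends on how the profiles are aligned.

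*3) Randomly labelled antennas.* For permutation invariant matrices, Male [8] obtained an obstruction to freeness from products of four factors and the variability of diagonal entries. Appendix B starts from that idea. Au et al. [9] proved freeness over the diagonal for such matrices, also after entrywise multiplication by bounded profiles.

*4) Few dominant links.* In fading cellular arrays such as [10], diagonal entries remain random in the limit. Theorem III.1 includes this case.

## III. Asymptotic Freeness Analysis

### A. Random Matrix Theory Preliminaries

**Definition III.1.** A random matrix with dimensions $O(K)$ is *tame* if $\|X\|_p$ is bounded for every finite $p$. It is *negligible*, written $X\simeq0$, if also $\|X\|_2\to0$. A scalar is negligible if it tends to zero. A *weight* is a deterministic real vector with uniformly bounded entries. A *word* is a fixed finite product of weights and matrices $H_l,H_l^*$. These notions, and the identities below, extend coefficientwise to formal power series.

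**Property III.1.** The product of a negligible matrix and a tame matrix is negligible, by Hölder's inequality and interpolation. The maps $\Delta$, $S[\cdot]$ and $S^T[\cdot]$ preserve both classes.

**Definition III.2.** For an indeterminate $z$, put

$$Q=(I-zN)^{-1},\quad R=(I-zH^*H)^{-1},\quad q=\mathbb E\Delta Q,\quad m=\tau(Q),$$

$$A=Q/m-I,\qquad \delta=q/m-1,\qquad \epsilon_i=\max_jS_{ij}.$$

A superscript $(n)$ denotes the coefficient of $z^n$.

Thus $\epsilon$ records the strongest link at each antenna. The series $\delta$ records how each antenna differs from the average, since

$$m\delta=\sum_{n\ge1}z^n\big(\mathbb E\Delta(N^n)-\tau(N^n)\big).$$

Its coefficients are polynomials in $S$. For instance, $\delta^{(1)}=r-\tau(r)$.

**Lemma III.1.** For fixed $n,n'$, uniformly in $i$ and $k\ne i$,

$$\mathbb E(N^n)_{ii}\le\kappa,\qquad \mathbb E|(N^n)_{ik}|^2\le\kappa\epsilon_i,\qquad \operatorname{Var}(N^n)_{ii}\le\kappa\epsilon_i,$$

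$$\sum_{i'}\big|\operatorname{Cov}\big((N^n)_{ii},(N^{n'})_{i'i'}\big)\big|\le\kappa.$$

In particular, words are tame and $q,\delta$ are weights. If a weight $v$ satisfies $\epsilon v\simeq0$, then $v\Delta Q\simeq vq$.

**Lemma III.2.** Let $v$ be a weight with $\epsilon v\simeq0$, and let $X,Y$ be words of compatible sizes. Then

$$\Delta(XvHY)\simeq\sum_{Y=Y_1H^*Y_2}\Delta\big(XvS[\Delta Y_1]Y_2\big)+\sum_{X=X_1H^*X_2}\Delta\big(X_1S^T[v\Delta X_2]Y\big),\tag{2}$$

where the sums run over occurrences of the indicated factor. If $X$ contains neither $H$ nor $H^*$, then

$$\Delta\big(Xv(Q-q)Y\big)\simeq z\sum_{Y=Y_1H^*Y_2}\Delta\big(XvqS[\Delta(H^*QY_1)]Y_2\big),\tag{3}$$

$$\Delta\big(X(Q-q)vY\big)\simeq z\sum_{Y=Y_1HY_2}\Delta\big(XQH\,S^T[vq\Delta Y_1]Y_2\big),\tag{4}$$

$$\Delta(H^*QvY)\simeq\sum_{Y=Y_1HY_2}\Delta\big(R\,S^T[vq\Delta Y_1]Y_2\big).\tag{5}$$

**Lemma III.3.** Let $v$ be a weight with $\epsilon v\simeq0$, and put

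$$u=S^T[vq^2]=m^2\big(S^T[v]+S^T[v\delta(2+\delta)]\big).\tag{6}$$

Then

$$\Delta(AvA)\simeq v\delta^2+z^2m^{-2}\Delta(QHuH^*Q),\tag{7}$$

$$\tau(vAvA)\simeq\tau(v^2\delta^2)+z^2m^{-2}\tau(uRuR).\tag{8}$$

*Proof of Lemmas III.1–III.3:* See Appendix A. ∎

### B. Free Probability Results

The derivation has three stages:

1. Conditions on the profiles are extracted from products of four factors (Appendix B).
2. These conditions are shown to make every alternating product vanish (Appendix C).
3. The same conditions are identified in the capacity error (Appendix D).

**Theorem III.1.** For independent Gaussian matrices $H_l$ with admissible profiles, the following are equivalent.

(i) The family $(N_l)$ is asymptotically free.

(ii) Equation (1) holds for $n=4$ and all index patterns $(l,k,l,k)$ with $l\ne k$.

(iii) For all $l\ne k$,

$$\epsilon_l\epsilon_k\simeq0,\qquad \epsilon_l\delta_k(z)\simeq0,\qquad \delta_l(z)\delta_k(w)\simeq0,\qquad S_l^T[\delta_k(z)]\simeq0.\tag{9}$$

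In particular, pairwise asymptotic freeness implies joint asymptotic freeness.

*Proof:* Clearly (i) implies (ii). Appendix B proves (ii) ⇒ (iii), and Appendix C proves (iii) ⇒ (i). ∎

**Remark III.1.** Call an antenna irregular for a system if $\epsilon$ or $\delta$ does not vanish there. The first three conditions say that almost every antenna is irregular for at most one system. The fourth says that the irregularity of one system averages to zero over the footprint of almost every transmitter of another.

**Definition III.3.** A profile is *balanced* if $\epsilon\simeq0$ and $S[c^n]-\tau(S[c^n])\simeq0$ for every $n\ge0$.

**Corollary III.1.** The matrix $N$ is asymptotically free from an independent copy of itself if and only if $S$ is balanced. Independent Gram matrices with balanced profiles are jointly asymptotically free.

*Proof:* For two equal profiles, (9) reduces to $\epsilon\simeq0$ and $\delta\simeq0$. If every profile has these two properties, then (9) holds. It remains to identify them with balance.

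Let $\epsilon\simeq0$. Apply (2) with $v=1$ to $Q=I+zHH^*Q$ and $R=I+zH^*QH$. This gives $q\simeq1+zqS[\Delta R]$ and $\Delta R\simeq1+z(\Delta R)S^T[q]$. Hence

$$q\simeq1+zq\,S\big[(1-zS^T[q])^{-1}\big].$$

If $\delta^{(1)},\dots,\delta^{(n)}$ are negligible, then $q$ may be replaced by $m$ on the right up to order $z^{n+1}$. So $q^{(n+1)}$ is, up to a negligible term, $S[c^n]$ plus a bounded scalar combination of $S[c^0],\dots,S[c^{n-1}]$. Induction gives both directions. ∎

Row-regularity controls only the case $n=0$ of Definition III.3.

**Corollary III.2.** The matrix $N$ is asymptotically free from every independent $\tilde N$ with an admissible profile if and only if $S^T[v]\simeq0$ for every weight $v$ with zero sum.

*Proof:* For necessity, scale $v$ so that $|v_i|\le1$, and take the square profile $\tilde S_{ij}=(1+v_i)/K$. Then $\tilde\delta^{(1)}=v$, and (9) applies.

Conversely, the hypothesis is uniform over $|v_i|\le1$, because it holds for every sequence. Averaging it over independent random signs, with their empirical mean removed, gives $K^{-1}\sum S_{ij}^2\to0$. Hence $\epsilon\simeq0$. For $v=S[c^n]-\tau(S[c^n])$ one has $\|v\|_2^2=\tau(c^nS^T[v])\to0$. Thus $S$ is balanced. Since $\tilde\delta$ has zero sum, (9) follows. ∎

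This corollary is the counterpart of the characterization in [5] of freeness from the entire diagonal algebra.

### C. Capacity Results

In this subsection both profiles are dense. Put $\phi(y)=y-1-\log y$.

**Lemma III.4** (Hachem, Loubaton and Najim [11]). For $s>0$, the equations

$$x=(1+sS[y])^{-1},\qquad y=(1+sS^T[x])^{-1}\tag{10}$$

have a positive solution with $x_i(s)=\int(1+s\lambda)^{-1}d\pi_i(\lambda)$, for probability measures $\pi_i$ on $[0,\infty)$. With $\pi=K^{-1}\sum_i\pi_i$, one has $\tau\log(I+sN)=V(s)+o(1)$, where

$$V(s)=\int\log(1+s\lambda)\,d\pi(\lambda)=\tau\log(1+sS[y])+\tau\phi(y).$$

The positive solution is unique, by the strict convexity noted in Appendix D. Iterating (10) expresses the $n$th moment of $\pi_i$ as a sum over rooted plane trees with $n$ edges. It is at most $(4L)^n$, so $\pi_i$ is supported in $[0,4L]$. These trees are also the tree terms in Wick's expansion of $\mathbb E(N^n)_{ii}$, whose other terms are $O(1/K)$. Set

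$$\eta(s)=\tau(x(s)),\qquad d(s)=x(s)/\eta(s)-1.$$

Each Taylor coefficient of $d(-z)$ therefore differs from that of $\delta(z)$ by $O(1/K)$.

Let $\mathsf n,\tilde{\mathsf n}$ be free variables with laws $\pi,\tilde\pi$ under a trace $\tau_{\rm f}$, and define

$$C_{\rm free}(\mu,\nu)=\tau_{\rm f}\log(1+\mu\mathsf n+\nu\tilde{\mathsf n})-\tau_{\rm f}\log(1+\nu\tilde{\mathsf n}).$$

By multiplicativity of the Fuglede–Kadison determinant, this is the value given by the $S$-transform method of [1] when the correct marginal laws are used. Its subordination parameters $s,t,g>0$ solve

$$s\eta(s)=\mu g,\qquad t\tilde\eta(t)=\nu g,\qquad g=\eta(s)+\tilde\eta(t)-1.\tag{11}$$

The failure of (9) is measured by

$$D(s,t)=\|d(s)\tilde d(t)\|_2^2+\|S^T[\tilde d(t)]\|_2^2+\|\tilde S^T[d(s)]\|_2^2.$$

**Theorem III.2.** Let $S,\tilde S$ be dense, and let $(\mu,\nu)$ range over a compact subset of $(0,\infty)^2$. Then (11) has a unique positive solution. There are $\kappa_1,\kappa_2>0$, depending only on $L$ and the compact set, such that uniformly

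$$\kappa_1D(s,t)-o(1)\le C_{\rm free}-C-\tau\big(d(s)\tilde d(t)\big)\le\kappa_2D(s,t)+o(1).$$

*Proof:* See Appendix D. ∎

**Corollary III.3.** Let $S,\tilde S$ be dense, and suppose that

$$\liminf\tau\big(d(s)\tilde d(t)\big)\ge0\quad\text{for all }s,t>0.\tag{12}$$

Then $C\le C_{\rm free}+o(1)$. Moreover, $C-C_{\rm free}\to0$ for all $\mu,\nu>0$ if and only if $N,\tilde N$ are asymptotically free.

*Proof:* The three vectors in $D$ are holomorphic and locally uniformly bounded for $\operatorname{Re}s,\operatorname{Re}t>-1/(8L)$. Pair them with arbitrary sequences of unit vectors, and apply Montel's theorem and the identity theorem. This shows that three statements are equivalent: their Taylor coefficients are negligible; $D\to0$ on some real open set; $D\to0$ locally uniformly. Since $\epsilon,\tilde\epsilon\le L/K$, the first statement is (9).

The inequality follows from Theorem III.2, (12) and equicontinuity. If the matrices are free, then $D\to0$. As $|\tau(d\tilde d)|\le D^{1/2}$, the capacity error vanishes.

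Conversely, suppose that the error vanishes. It does so locally uniformly, because both capacities are uniformly Lipschitz. Fix small $s,t>0$ and define $\mu,\nu$ through (11). These depend on $K$ but stay in a compact set. Theorem III.2 and (12) give $D(s,t)\to0$, so (9) holds. ∎

**Remark III.2.** Condition (12) holds if either profile is balanced. By Chebyshev's sum inequality, it also holds for two rank-one profiles whose receive gains are similarly ordered.

## IV. Examples

### A. Freeness Examples

*1) Two irregular profiles can be free.* Let $n$ be even and $K=2n$. Define the $n\times n$ matrix $P_{ij}=(2+(-1)^i)/n$, and put

$$S=\operatorname{diag}(P,P^T),\qquad \tilde S=\operatorname{diag}(P^T,P).$$

The Gram matrices with profiles $P$ and $P^T$ have the same mean spectrum, and the rows of $P^T$ are identical. Hence $\delta$ vanishes on the second half of the antennas and sums to zero on the first. The reverse holds for $\tilde\delta$. Since $P$ annihilates vectors with zero sum, (9) holds. The pair is asymptotically free although neither profile has constant row sums.

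The block structure is not essential. Append to each channel $K$ independent columns of variance $1/K$. The four Gram matrices involved are pairwise, hence jointly, asymptotically free. The enlarged channels therefore remain free, and all their variances are positive.

*2) Dominant links.* Suppose that a positive fraction of the antennas have both a desired link and an interfering link with variance bounded below. Then the first condition of (9) fails, so the pair is not free.

The second condition can also fail alone. Let $S$ consist of diagonal $2\times2$ blocks of ones, and take the square profile $\tilde S_{ij}=(2+(-1)^i)/K$. Then $\delta=0$, $\tilde\epsilon\to0$ and $S^T[\tilde\delta]=0$, but $\epsilon\tilde\delta^{(1)}$ has entries $\pm1$.

### B. Capacity Example

Fix an integer $a\ge3$, and let $K=2an$. Let $S=\tilde S$ be block diagonal, with $a$ blocks of size $n\times n$ and one block of size $an\times n$. All entries inside the blocks equal $1/K$. Each row has exactly $n$ nonzero entries, so the profile is exactly row-regular. It is not balanced, since $S[c]$ is $a$ times larger on the last block than on the others.

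Almost surely, $N$ and $\tilde N$ have rank $(a+1)n$, while $N+\tilde N$ has rank $(a+2)n$. Their limiting laws are finite mixtures of Marčenko–Pastur laws, with the corresponding atoms at zero. The kernels of $\mathsf n$ and $\tilde{\mathsf n}$ each have trace $(a-1)/(2a)<1/2$. Being free, they intersect trivially. Letting $K\to\infty$ and then $\mu=\nu\to\infty$ gives

$$\frac{C}{\log\mu}\to\frac1{2a},\qquad \frac{C_{\rm free}}{\log\mu}\to\frac{a-1}{2a}.$$

The multiplexing gain is overestimated by the factor $a-1$. The Marčenko–Pastur marginals used in [1] have the same atoms at zero and give the same overestimate.

## V. Conclusion

For Rayleigh channels with admissible variance profiles, asymptotic freeness is equivalent to the four conditions (9). It is a pairwise property and is detected by products of four factors. For dense profiles, the same quantities control the error of the free convolution capacity, and under (12) that capacity is asymptotically an upper bound. When (12) fails, it remains open whether a negative covariance can cancel the positive term at every power.

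## Appendix A: Proof of Lemmas III.1–III.3

*Lemma III.1.* Expand the matrix entries as walks. Each Wick pairing glues the walks into a bipartite multigraph whose edges are traversed twice. Its contribution is the sum, over labels of the unpinned vertices, of the product of the $S_{ij}$ along the edges.

If the graph is connected and has one pinned vertex, choose a spanning tree. Bound the other edges by $L$, and sum over leaves successively. The result is at most a power of $L$. This proves the first bound. It also proves the last, because only pairings that join the two walks contribute to a covariance.

For the second bound, the graph has two distinct pinned vertices $i,k$. In a spanning tree, bound the first edge of the path from $i$ to $k$ by $\epsilon_i$. Two rooted trees remain.

For the variance, there are two closed walks with common root $i$ and at least one shared edge. Some edge at the root is not a bridge. Otherwise each branch would be entered by only one walk, and no edge would be shared. Choose a spanning tree avoiding this edge, and bound the edge by $\epsilon_i$.

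*Lemma III.2.* For $e=(k,j)$, let $\partial_e,\bar\partial_e$ be the complex derivatives in $H_e$, and put $f_e=X_{ik}v_kY_{ji}$. The $i$th entry of the difference between the two sides of (2) is

$$Z_i=\sum_e(H_e-S_e\bar\partial_e)f_e.$$

Two Gaussian integrations by parts and the Cauchy–Schwarz inequality give

$$\mathbb E|Z_i|^2\le\sum_eS_e\mathbb E|f_e|^2+\sum_{e,e'}S_eS_{e'}\mathbb E|\partial_{e'}f_e|^2.$$

Use $S_{kj}\le\epsilon_k$, and put $\zeta=\epsilon v^2\simeq0$. The right side is at most a constant times a finite sum of expectations of the forms

$$(X\zeta X^*)_{ii}(Y^*Y)_{ii},\qquad \big(X_1S[\Delta(X_2\zeta X_2^*)]X_1^*\big)_{ii}(Y^*Y)_{ii},$$

$$(X\zeta X^*)_{ii}\big(Y_2^*S^T[\Delta(Y_1^*Y_1)]Y_2\big)_{ii},$$

where $X=X_1HX_2$ or $Y=Y_1HY_2$. In each product the first matrix is negligible and the second is tame. Averaging over $i$ proves (2).

For the resolvent identities, record the sum of all splittings of an expression as a tensor of its left and right parts:

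| Expression | Split at | Sum of splittings |
|---|---|---|
| $Q$ | $H$ | $zQ\otimes H^*Q$ |
| $Q$ | $H^*$ | $zQH\otimes Q$ |
| $H^*Q$ | $H^*$ | $R\otimes Q$ |
| $QH$ | $H$ | $Q\otimes R$ |
| $R$ | $H$ | $zH^*Q\otimes R$ |

Let $\rho=S[\Delta R]$. Applying (2) to $vQ=v+zvHH^*Q$, and using $v\Delta Q\simeq vq$, gives

$$vq(1-z\rho)\simeq v.\tag{13}$$

Now apply (2), with weight $vq$, to

$$\Delta(XvqQY)-\Delta(XvqY)=z\Delta(XvqH\,H^*QY).$$

The splittings inside $H^*Q$ contribute $z\Delta(Xvq\rho QY)$. Moving this term to the left and using (13) gives (3).

The adjoint form of (2), applied to $z\Delta(XQH\,H^*vqY)$, gives (4) in the same way. Applied to $\Delta(RH^*vqY)$, it gives (5), since $RH^*=H^*Q$.

*Lemma III.3.* Write $A=\delta+(Q-q)/m$. Since $v\Delta(Q-q)\simeq0$,

$$\Delta(AvA)\simeq v\delta^2+m^{-2}\Delta((Q-q)vQ).$$

Equation (4) with $X=I$ and $Y=Q$ gives (7). Multiply by $v$ and take the trace. By (5) with $Y=QHu$, one has $\tau(H^*QvQHu)\simeq\tau(RuRu)$. This proves (8). ∎

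## Appendix B: Proof of Theorem III.1, (ii) ⇒ (iii)

Fix two matrices, and write $A=A(z)$, $B=\tilde A(w)$, $\delta=\delta(z)$ and $\tilde\delta=\tilde\delta(w)$. Condition (ii) gives $\tau(ABAB)\simeq0$.

*Lowest-order principle.* Suppose that $\sum_a\tau(f_a^2)+E\simeq0$ for finitely many series of weights $f_a$. Suppose also that each term of $E$ is $z^2$ or $w^2$ times a bounded bilinear expression in the $f_a$. Then every $f_a\simeq0$.

Otherwise, let $\alpha$ be the lexicographically least exponent at which some $f_a$ is not negligible. The coefficient at exponent $2\alpha$ is then $\sum_a\|f_a^{(\alpha)}\|_2^2+o(1)$, a contradiction.

*Two Wick identities.* Since $A^{(1)}=(N-r)+\delta^{(1)}$, every $X$ independent of $H$ satisfies

$$\tau(A^{(1)}XA^{(1)}X)=\tau(\delta^{(1)}X\delta^{(1)}X)+\tau\big(S^T[\Delta X]^2\big).\tag{14}$$

Put $\theta_i=(\sum_jS_{ij}^3)^{1/2}$. For a weight $v$,

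$$\tau(v(N-r)vN)=\tau(S^T[v]^2),$$

$$\tau(v(N-r)vN^2)=2\tau(S^T[v]S^T[rv])+\tau(cS^T[v]^2)+\tau(\theta^2v^2).$$

As $A^{(2)}$ is a monic quadratic polynomial in $N$ with bounded coefficients,

$$S^T[v]\simeq0,\quad v\delta^{(1)}\simeq0\quad\Longrightarrow\quad \tau(vA^{(1)}vA^{(2)})\simeq\tau(\theta^2v^2).\tag{15}$$

Also $\theta\ge\epsilon^{3/2}$, so $\theta v\simeq0$ implies $\epsilon v\simeq0$.

*Step 1.* Apply (14) twice, and use the independence of the diagonal entries of $\tilde N$. The $z^2w^2$ coefficient of $\tau(ABAB)$ equals

$$\|\delta^{(1)}\tilde\delta^{(1)}\|_2^2+\|S^T[\tilde\delta^{(1)}]\|_2^2+\|\tilde S^T[\delta^{(1)}]\|_2^2+\frac1K\sum_i\Big(\sum_jS_{ij}^2\Big)\Big(\sum_j\tilde S_{ij}^2\Big).$$

All four terms therefore tend to zero. In particular, $\epsilon\tilde\epsilon\simeq0$.

*Step 2.* The law of $A$ is invariant under conjugation by diagonal unitary matrices. With independence, this gives

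$$K\tau(ABAB)=\sum_i\mathbb EA_{ii}^2\,\mathbb EB_{ii}^2+\sum_{i\ne k}\Big(\mathbb E[A_{ii}A_{kk}]\,\mathbb E[B_{ik}B_{ki}]+\mathbb E[A_{ik}A_{ki}]\,\mathbb E[B_{ii}B_{kk}]\Big).$$

Replace $\mathbb E[A_{ii}A_{kk}]$ by $\delta_i\delta_k$. For each coefficient and each $i$, Lemma III.1 bounds the error in two ways. Each covariance is at most $\kappa\epsilon_i^{1/2}$, while the factors involving $B$ have bounded sum over $k$. Alternatively, those factors are at most $\kappa\tilde\epsilon_i$, while the covariances have bounded sum.

The error is thus at most $\kappa(\epsilon_i\tilde\epsilon_i)^{1/3}$, whose average tends to zero. The other off-diagonal sum is treated symmetrically. In the diagonal sum, the product of the two variances is at most $\kappa\epsilon_i\tilde\epsilon_i$. Hence

$$\tau(\tilde\delta A\tilde\delta A)+\tau(\delta B\delta B)-\tau(\delta^2\tilde\delta^2)\simeq0.\tag{16}$$

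*Step 3.* Put $v=\delta^{(1)}$. By (14), the $z^2$ coefficient of (16) gives

$$\tau(S^T[\tilde\delta]^2)+\tau(vBvB)\simeq0.\tag{17}$$

By Step 1 and (15), the $w^3$ coefficient of the left side is $2\tau(\tilde\theta^2v^2)+o(1)$. Thus $\tilde\epsilon v\simeq0$, and Lemma III.3 turns (17) into

$$\tau(S^T[\tilde\delta]^2)+\tau((v\tilde\delta)^2)+w^2\tilde m^{-2}\tau(u\tilde Ru\tilde R)\simeq0,$$

where $u\simeq\tilde m^2\tilde S^T[v\tilde\delta(2+\tilde\delta)]$. The lowest-order principle gives

$$S^T[\tilde\delta]\simeq0,\qquad \delta^{(1)}\tilde\delta\simeq0.$$

It follows that $u\simeq0$. By (7), $\Delta(B\delta^{(1)}B)\simeq0$.

*Step 4.* Half the $z^3$ coefficient of (16) is

$$\tau(\tilde\delta A^{(1)}\tilde\delta A^{(2)})+\tau(\delta^{(2)}B\delta^{(1)}B)-\tau(\delta^{(1)}\delta^{(2)}\tilde\delta^2).$$

The last two terms are negligible by Step 3. By (15), $\tau((\theta\tilde\delta)^2)\simeq0$. The lowest-order principle then gives $\epsilon\tilde\delta\simeq0$. Exchanging the two matrices gives $\tilde S^T[\delta]\simeq0$ and $\tilde\epsilon\delta\simeq0$.

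*Step 5.* Lemma III.3 now applies to both of the first two terms of (16). With $f=\delta\tilde\delta$,

$$\tau(f^2)+z^2m^{-2}\tau(uRuR)+w^2\tilde m^{-2}\tau(\tilde u\tilde R\tilde u\tilde R)\simeq0,$$

where $u\simeq m^2S^T[f(2+\delta)]$ and $\tilde u\simeq\tilde m^2\tilde S^T[f(2+\tilde\delta)]$. The lowest-order principle gives $f\simeq0$. All of (9) has been proved. ∎

## Appendix C: Proof of Theorem III.1, (iii) ⇒ (i)

*Partition of the antennas.* Let $\kappa_n\ge1$ bound the entries of every $\delta_l^{(n)}$, and put

$$\omega_l=\epsilon_l+\sum_{n\ge1}2^{-n}|\delta_l^{(n)}|/\kappa_n.$$

By (9), $\tau(\omega_l\omega_k)\to0$ for $l\ne k$. Assign each antenna to one index that maximizes $\omega_l$ there. Let $p_l$ be the indicator of the antennas assigned to $l$, and let $\bar p_l=1-p_l$. Since $p_k\omega_l^2\le\omega_k\omega_l$,

$$\bar p_l\epsilon_l\simeq0,\qquad \bar p_l\delta_l\simeq0,\qquad \bar p_l\Delta A_l\simeq0.\tag{18}$$

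The last relation uses Lemma III.1.

Let $\xi$ be a coefficient of $\Delta A_k-\delta_k$, and let $l\ne k$. The inequality $(S_lS_l^T)_{ii'}\le L(\epsilon_l)_i$ and the covariance bound give

$$\|S_l^T[p_k\xi]\|_2^2\le\kappa\tau(p_k\epsilon_l)\to0.$$

Together with (9) and (18), this yields

$$S_l^T[p_k\Delta A_k]\simeq0.\tag{19}$$

*Induction.* Let $U=A_{l_1}\cdots A_{l_n}$ with $l_j\ne l_{j+1}$. Each factor $A$ or $Q$ below has its own indeterminate. The following claims will be proved for all such $U$ and all $l\notin\{l_1,l_n\}$:

- $(\mathrm R_n)$, for $n\ge2$: $\ \Delta U\simeq0$.
- $(\mathrm T_n)$, for $n\ge1$: $\ S_l^T[p_{l_1}q_l\Delta(UQ_l)]\simeq0$.
- $(\mathrm C_n)$, for $n\ge1$: $\ \Delta(H_l^*Q_lUQ_lH_l)\simeq0$.

For $(\mathrm T_n)$, use $p_{l_1}q_l\simeq m_lp_{l_1}$ and $Q_l=m_l(I+A_l)$. The term containing $UA_l$ is negligible by $(\mathrm R_{n+1})$. The term containing $U$ alone is negligible by $(\mathrm R_n)$ if $n\ge2$, and by (19) if $n=1$.

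For $(\mathrm R_n)$, put $l=l_1$ and $k=l_2$, and insert $p_k+\bar p_k$ after the first factor.

- In the part with $p_k$, (18) replaces $A_lp_k$ by $m_l^{-1}(Q_l-q_l)p_k$. Apply (4). Every splitting occurs in a later factor with $l_j=l$ and $j\ge3$. The sum of the splittings within that factor contains $S_l^T[p_kq_l\Delta(A_{l_2}\cdots A_{l_{j-1}}Q_l)]$. This is negligible by $(\mathrm T_{j-2})$.
- In the part with $\bar p_k$, (18) replaces $\bar p_kA_k$ by $m_k^{-1}\bar p_k(Q_k-q_k)$. Apply (3) with $X=A_l$. Every resulting term contains $\Delta(H_k^*Q_kA_{l_3}\cdots A_{l_{j-1}}Q_kH_k)$, where $l_j=k$ and $j\ge4$. This is negligible by $(\mathrm C_{j-3})$.

For $(\mathrm C_n)$, put $k=l_1$, and insert $p_k+\bar p_k$ just before $U$.

- Apply (5) for $H_l$ to the part with $p_k$. Splittings occur inside $U$ or inside the final $Q_lH_l$. Each term is negligible by some $(\mathrm T_j)$ with $j\le n$.
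- Apply (18) and (3) for $H_k$, with $X=H_l^*Q_l$, to the part with $\bar p_k$. Each term is negligible by some $(\mathrm C_j)$ with $j\le n-2$.

The claims therefore follow in the order $(\mathrm R_2),(\mathrm T_1),(\mathrm C_1),(\mathrm R_3),(\mathrm T_2),(\mathrm C_2),\dots$ The sums arising in $(\mathrm R_2)$ are empty, which starts the induction.

Finally, $\tau(U)=\tau(\Delta U)\simeq0$ for $n\ge2$, and $\tau(U)=0$ for $n=1$. Multiplying by $\prod_jm_{l_j}$ and taking coefficients gives (1). ∎

## Appendix D: Proof of Theorem III.2

*The parameters.* The function $s\eta(s)$ has positive derivative, so the first two equations of (11) make $s,t$ increasing functions of $g$. The expression $g-\eta(s)-\tilde\eta(t)+1$ then starts at $-1$ and has derivative at least one. Near the upper end of its domain it is positive, because either $g\to\infty$ or one of $\eta,\tilde\eta$ tends to zero. Hence the solution is unique and real analytic in $(\mu,\nu)$.

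Moreover, $g\le\min(\eta,\tilde\eta)$ and $1-\eta(s)\le4Ls\eta(s)$. Therefore

$$g\ge\frac1{1+4L(\mu+\nu)},\qquad \mu g\le s\le\mu,\qquad \nu g\le t\le\nu.$$

*The free value.* The following factorization through centered resolvents is due to Haagerup [12] and Lehner [13]. Put $a=(1+s\mathsf n)^{-1}/\eta-1$ and $b=(1+t\tilde{\mathsf n})^{-1}/\tilde\eta-1$. By (11),

$$1+\mu\mathsf n+\nu\tilde{\mathsf n}=g^{-1}(1+a)^{-1}(1-ab)(1+b)^{-1}.$$

Freeness gives $\tau_{\rm f}((ab)^n)=0$ for $n\ge1$. For small $\mu,\nu$, the Fuglede–Kadison determinant of $1-ab$ is therefore one. By analyticity, for all $\mu,\nu>0$,

$$W:=\tau_{\rm f}\log(1+\mu\mathsf n+\nu\tilde{\mathsf n})=V(s)+\tilde V(t)+\log(\eta\tilde\eta/g).\tag{20}$$

*The true value.* For positive vectors $y,\tilde y$, define

$$\Phi(y,\tilde y)=\tau\log(1+\mu S[y]+\nu\tilde S[\tilde y])+\tau\phi(y)+\tau\phi(\tilde y).$$

This function is strictly convex in $(\log y,\log\tilde y)$. Its critical point equations are (10) for the concatenated profile $[\mu S,\nu\tilde S]$ at parameter one. Lemma III.4 thus gives

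$$C_{\rm free}-C=W-\min\Phi+o(1).\tag{21}$$

The error is locally uniform, since every term is uniformly Lipschitz in $(\mu,\nu)$.

*Comparison.* Evaluate $\Phi$ at the two separate solutions $y=y(s)$ and $\tilde y=\tilde y(t)$, and call the value $\Phi_0$. Put $e=d(s)\tilde d(t)$. Equations (10) and (11) give

$$1+\mu S[y]+\nu\tilde S[\tilde y]=\frac{1-e}{g(1+d)(1+\tilde d)}.\tag{22}$$

By (20), $\Phi_0=W+\tau\log(1-e)$.

The left side of (22), as well as $g$, $1+d$ and $1+\tilde d$, lies between positive constants. Hence so does $1-e$. Writing $\asymp$ for comparison up to constants depending on $L$ and the compact set,

$$-\tau\log(1-e)-\tau(e)\asymp\|e\|_2^2.\tag{23}$$

Both the evaluation point and the minimizer have coordinates in $[(1+(\mu+\nu)L)^{-1},1]$. On this box, the Hessian of $K\Phi$ in logarithmic coordinates lies between $(1+(\mu+\nu)L)^{-1}I$ and $(1+(\mu+\nu)L)I$. If $(G,\tilde G)$ is the gradient of $K\Phi$ at the evaluation point, it follows that

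$$\Phi_0-\min\Phi\asymp\|G\|_2^2+\|\tilde G\|_2^2.\tag{24}$$

Using (22) and $1=y(1+\mu gS^T[1+d])$,

$$G=\mu g\,y\,S^T\!\left[\frac{\tilde d(1+d)^2}{1-e}\right]=\mu g\,y\,S^T\!\left[\tilde d+\frac{e(2+d+\tilde d)}{1-e}\right].$$

The formula for $\tilde G$ is symmetric. Consequently,

$$\|e\|_2^2+\|G\|_2^2+\|\tilde G\|_2^2\asymp D(s,t).$$

Adding (23) and (24) gives $W-\min\Phi-\tau(e)\asymp D(s,t)$. With (21), this proves the theorem. ∎
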